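\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.2cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cof}{cof}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Chattering in the Aerodynamic Newton Problem\\ with a Small Prescribed Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's resistance is minimized over all convex bodies that have the unit disc as a base and a given volume $V$. For all sufficiently small $V$, every optimal body has an inclined plane front part that touches the base circle at one point. The limit shape of the side boundary as $V\to0$ is found explicitly, uniformly up to this point, and the least resistance is found up to $o(V^3)$. For each sufficiently small $V$, the ribs of an optimal body accumulate at the point of contact. In particular, the body is not subanalytic, and its singular set is not contained in finitely many analytic arcs on its surface.
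\end{abstract}

\section{Introduction}

In the \emph{Principia}, Newton asked which body meets the least resistance in a medium of non-interacting particles. If the front surface of a convex body is the graph of a concave function $w\ge0$ on the unit disc $\Omega$, then the resistance is proportional to
\begin{equation}\label{eq:J}
J(w)=\int_\Omega f(|\nabla w|)\,dx,\qquad f(r)=\frac1{1+r^2}.
\end{equation}
Long bodies have arbitrarily small resistance, so one has to prescribe a size, for example the height or the volume. Newton solved the problem for bodies of revolution of a given height. Bodies of revolution of a given volume were studied by Belloni and Wagner \cite{BW}.

The study of general convex bodies began with \cite{BK,BFK}, and it soon turned out that Newton's body is not optimal among them \cite{Brock}. Most of the subsequent work concerns the height constraint; see the survey \cite{Buttazzo}. Numerical experiments \cite{LO,Wachsmuth} suggest that an optimal body is the convex hull of the base and several arcs, along which developable pieces of the surface meet (see also the discussion in \cite{PlakhovNose}). The analytical candidates of \cite{LP,LZ,LZ2} have the same form. Lokutsievskiy and Zelikin \cite{LZ}, who introduced the Legendre transformation and Hessian measures into this problem, call a ridge of this kind a Maxwell stratum. Many of the proposed candidates were shown to be non-optimal in \cite{LWZ}. This raises the question whether finitely many strata are enough to describe a body of least resistance.

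In this work, we consider the volume constraint and determine the asymptotic shape of all optimal bodies of small volume, without assuming symmetry or smoothness. For these bodies the answer is negative. The body looks like a thin oblique slice of a cylinder with a bevelled edge. The bevel carries infinitely many ribs, which accumulate at one point of the base circle. This resembles chattering in optimal control \cite{ZB}. Here it arises although the data of the problem are analytic and rotationally invariant.

\section{Statement of the problem}

Let $\Omega=\{x\in\R^2:|x|\le1\}$, and let $\cC$ be the set of upper semicontinuous concave functions $w:\Omega\to[0,\infty)$. A function $w\in\cC$ defines the convex body $K=\{(x,x_3):0\le x_3\le w(x)\}$ of volume $V(w)=\int_\Omega w\,dx$. Given $V>0$, we consider the problem
\begin{equation}\label{problem}
J(w)\to\min,\qquad w\in\cC,\quad V(w)=V.
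\end{equation}
Comparison with a cone gives $\max w\le3V/\pi<V$. Hence a solution exists by the compactness and continuity theorems \cite[Theorems 2 and 3]{LZ}.

For comparison, let us recall what is known when the volume constraint is replaced by $w\le M$.
\begin{enumerate}
\item \textit{Modulus of the gradient.} An optimal solution has no slopes in $(0,1)$, see \cite{BFK}. In particular, for $M<1$ it has a horizontal front part.
\item \textit{Boundary values.} An optimal solution vanishes on $\partial\Omega$, see \cite{PlakhovNote}.
\item \textit{Singular points.} An optimal body is the closed convex hull of its singular points, see \cite{PlakhovNose,PlakhovSing}.
\item \textit{The front part.} Among convex hulls of the base and a horizontal convex set, the best body has a regular polygon or a segment as its front part, see \cite{LP}.
\end{enumerate}

For every solution of \eqref{problem} with sufficiently small $V$, we
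\begin{itemize}
\item prove that the front part is plane, has slope $V/\pi+O(V^2)$, and touches the base circle at exactly one point (\S\S\ref{sec:gradient}, \ref{sec:front});
\item find the limit shape of the rescaled side boundary as $V\to0$, uniformly at all other points of the circle, and compute the least resistance up to $o(V^3)$ (\S\S\ref{sec:side}--\ref{sec:limit});
\item prove that the body is not subanalytic and that its singular set is not contained in finitely many compact analytic arcs on its surface (\S\ref{sec:maxwell}).
\end{itemize}

\begin{remark}
We do not compute the threshold for $V$, and we make no claim about chattering under the height constraint alone. The description of the side boundary is asymptotic. It does not exclude additional ridges that disappear in the limit.
\end{remark}

Below, $V$ is always sufficiently small. Unless stated otherwise, $c$ and $C$ are positive absolute constants. We write $e_\theta=(\cos\theta,\sin\theta)$ and $f(p)=f(|p|)$, and $\oint$ denotes the integral over $\partial\Omega$.

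\section{Legendre's transformation}

For $w\in\cC$, put
\[
v(p)=\max_{x\in\Omega}\big(w(x)+p\cdot x\big),\qquad \ell_p(x)=v(p)-p\cdot x,\qquad z(p)=v(p)-|p|.
\]
Thus $v$ is the conjugate of $-w$, the graph of $\ell_p$ is a supporting plane of $K$, and $z(p)=\min_\Omega\ell_p\in[0,\max w]$ is the gap between this plane and the base circle. The Hessian measure $\nu=F_0(\,\cdot\,|v)$ is the image of the Lebesgue measure on $\Omega$ under the map $p(x)=-\nabla w(x)$, and $J(w)=\int f\,d\nu$ (see \cite{CH,LZ}). In integrals over $\Omega$ we abbreviate $r=|p(x)|$, $z=z(p(x))$, and $v=v(p(x))=r+z$. The quantities related to a function $\tilde w$ carry a tilde.

Let $\ell(x)=m-p_0\cdot x$ be an affine function, and let $t=\ell-w$. Then $x\cdot\nabla t=t+v-m$. The divergence theorem for the fields $tx$ and $t^2x/2$ gives
\begin{equation}\label{eq:ident}
\int_\Omega(v-m+3t)\,dx=\oint t,\qquad
\int_\Omega\big(t(v-m)+2t^2\big)\,dx=\frac12\oint t^2 .
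\end{equation}
Both integrands vanish almost everywhere on $\{t=0\}$. Taking $\ell=0$, we see that $\int r\le\int v\le 3V(w)$.

The first lemma allows us to compare bodies of different volumes. Put
\[
\Lambda(w)=-\int_\Omega rf'(r)\,dx=\int_\Omega\frac{2r^2}{(1+r^2)^2}\,dx .
\]

\begin{lemma}\label{lm:volume}
Let $w$ be optimal, $\lambda=\Lambda(w)/V$, $0\not\equiv\tilde w\in\cC$, and $\Delta=V(\tilde w)-V$.
\begin{enumerate}
\item[(a)] If $\Delta\le0$, then $J(w)\le J(\tilde w)$. If $\Delta\ge0$, then
\[
J(w)-J(\tilde w)\le\frac{\Delta}{V(\tilde w)}\int_\Omega\min\{0.65\,\tilde r,\,2\tilde r^2\}\,dx\le2\Delta .
\]
\item[(b)] If $|\Delta|\le V/2$, then
\[
J(w)-J(\tilde w)\le\lambda\Delta+C\big(|\Lambda(\tilde w)-\Lambda(w)|+|\Delta|\big)|\Delta|/V .
\]
In particular, the right-hand side is $\lambda\Delta+o(\Delta)$ as $\tilde w\to w$ pointwise in $\Int\Omega$.
\item[(c)] We have $w=0$ on $\partial\Omega$. In particular, $w$ is continuous on $\Omega$.
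\end{enumerate}
\end{lemma}

\begin{proof}
We have $J(w)\le J(\tau\tilde w)$, where $\tau=V/V(\tilde w)=1-\Delta/V(\tilde w)$. Now (a) follows from $0\le-f'(r)\le\min\{0.65,2r\}$. Assertion (b) follows from Taylor's formula in $\tau$, since $r^2|f''(\tau r)|\le Cr$ for $2/3\le\tau\le2$ and $0<\lambda\le2$.

Suppose that $w(e)>0$ at a point $e\in\partial\Omega$. Put $\tilde w=\min\{w,n(1-x\cdot e)\}$ and let $n\to\infty$. The function changes on a set of area $O(n^{-3/2})$, so $J(\tilde w)-J(w)\le O(n^{-7/2})$. On the other hand, $w\ge w(e)/2$ on the disc $(e+\Omega)/2$, so $-\Delta$ is at least of order $n^{-3/2}$. This contradicts (b).
\end{proof}

The second lemma removes a given set of supporting planes. It extends the construction of \cite[Theorem~4]{LZ}, where this set is the punctured unit disc.

\begin{lemma}\label{lm:sweep}
Let $w$ be optimal, let $G\subset\R^2$ be a bounded open set, and let $\tilde w=\inf_{p\notin G}\ell_p$. Then $\tilde w\in\cC$, $\tilde w\ge w$, $\tilde w=0$ on $\partial\Omega$, and $\tilde v=v$ outside $G$. Almost everywhere on $\{\tilde w>w\}$ we have $p\in G$ and $\tilde p\in\partial G$. Almost everywhere on $\{\tilde w=w\}$ we have $p=\tilde p\notin G$.

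Suppose, in addition, that $f=g$ on $\partial G$, where $g(p)=\mathrm{const}-N(p-p_0)$ and $N\ge0$ is convex and positively homogeneous. Then
\begin{equation}\label{eq:sweep}
\int_G\big(f-g-2(\tilde v-v)\big)\,d\nu\le0 .
\end{equation}
\end{lemma}

\begin{proof}
For $e\in\partial\Omega$, we have $\ell_{ne}(e)=z(ne)\to w(e)=0$ as $n\to\infty$, so $\tilde w(e)=0$. For $p\notin G$, we have $w\le\tilde w\le\ell_p$, so $\tilde v(p)=v(p)$. Let $w$ and $\tilde w$ be differentiable at $x\in\Int\Omega$. The infimum defining $\tilde w(x)$ is attained at $\tilde p(x)\notin G$. If $\tilde p(x)\notin\partial G$, then it is a local, hence global, minimum point of the convex function $p\mapsto\ell_p(x)$, and $\tilde w(x)=w(x)$. The same equality holds if $p(x)\notin G$. This proves the first part.

Put $t=-w-p_0\cdot x$ and $\tilde t=-\tilde w-p_0\cdot x$. The convex sets $\{t\le\tau\}\subset\{\tilde t\le\tau\}$ have the same intersection with $\partial\Omega$. The integral of $N$ of the outer normal over the boundary of a convex set is a multiple of a mixed area, so it is monotone under inclusion \cite{Schneider}. By the co-area formula, $\int N(\nabla t)\le\int N(\nabla\tilde t)$, that is, $\int g\,d\nu\ge\int g\,d\tilde\nu$. Therefore
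\[
J(w)-J(\tilde w)\ge\int_G(f-g)\,d\nu .
\]
Finally, $\tilde w(x)-w(x)\le(\tilde v-v)(p(x))$, and Lemma~\ref{lm:volume}(a) gives \eqref{eq:sweep}.
\end{proof}

\section{The modulus of the gradient}\label{sec:gradient}

From now on, $w$ is an optimal solution. Let $\ell(x)=m-p_0\cdot x$ be a supporting affine function of $w$ at the origin, and let $\eps=|p_0|$. Then $\eps\le m$ and $V/\pi\le m\le V$. We put $t=\ell-w$, and we call $\omega=\{t=0\}$ the \emph{front part} and $\Sigma=\{t>0\}$ the \emph{side part}.

\begin{thm}\label{thm:gradient}
If $V$ is sufficiently small, then $\omega$ contains the disc $|x|\le1-3V$, and $|\nabla w|\ge3/4$ almost everywhere on $\Sigma$.
\end{thm}

\begin{proof}
First, we apply Lemma~\ref{lm:sweep} to the annulus $G=\{\rho<|p|<3/4\}$ with $\rho=25V$. Let $g$ be the affine function of $r=|p|$ that equals $f$ on $\partial G$. The second divided difference of $f$ at the points $0,r,b$ is $-(1-rb)/((1+r^2)(1+b^2))$, which is less than $-0.17$ for $0\le r\le b=3/4$. Hence, for small $V$,
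\[
f-g\ge\tfrac16(r-\rho)(\tfrac34-r)\quad\text{in }G .
\]
On each ray from the origin, $z$ is convex and takes values in $[0,V]$. So its derivative lies in $[-1/25,0]$ for $r\ge\rho$. The convex function $\tilde v$ lies below the chord of $v$ on $[\rho,3/4]$, and therefore $\tilde v-v\le\frac2{25}(r-\rho)(\frac34-r)$. By \eqref{eq:sweep}, $\nu(G)=0$.

Second, we take $G=\{|p|<3/4\}\setminus\{p_0\}$ and show that $\psi=\tilde w-w$ vanishes. Since $\ell\le2V$ and $\ell_p\ge|p|(1-|x|)$, the convex set $\tilde\omega=\{\tilde w=\ell\}$ contains the disc $|x|\le1-3V$. Almost everywhere on $O=\{\psi>0\}$ we have $r\le25V$, and almost everywhere on $O\setminus\tilde\omega$ we have $\tilde r=3/4$. Put
\[
I=\int_0^{2\pi}\max_{0\le\tau\le1}\psi(\tau e_\theta)\,d\theta .
\]
On $\tilde\omega$ the function $\psi$ is convex and non-negative, and $\psi(0)=0$. Hence $\Delta=\int\psi\le(\frac13+CV)I$. Integration along lines parallel to the axes gives
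\[
\int_{\tilde\omega}|\nabla\psi|\le\sqrt2\int_{\partial\tilde\omega}\psi\le CI,
\qquad\text{and so}\qquad \int_{\tilde\omega}|f(p)-f(\tilde p)|\le CVI .
\]
On each radius, $\psi$ returns from its maximum to zero. This happens in $O\setminus\tilde\omega$, at a rate not exceeding $3/4+25V$. Thus the area of $O\setminus\tilde\omega$ is at least $(\frac43-CV)I$. On this set $f(p)-f(\tilde p)\ge\frac9{25}-CV$. Consequently,
\[
J(w)-J(\tilde w)\ge(0.48-CV)I .
\]
On the other hand, \eqref{eq:ident} gives $\int_{\Omega\setminus\tilde\omega}\tilde r\le2\pi m(1+CV)$, while $V(\tilde w)\ge\pi m(1-CV)$. By Lemma~\ref{lm:volume}(a),
\[
J(w)-J(\tilde w)\le(1.3+CV)\Delta\le(0.44+CV)I .
\]
Hence $I=0$ and $w=\tilde w$, as required.
\end{proof}

\section{The front part}\label{sec:front}

We now show that the front part is inclined as much as the condition $w\ge0$ allows.

\begin{thm}\label{thm:front}
If $V$ is sufficiently small, then $\eps=m$. Thus, after a rotation, $\ell(x)=\eps(1-x_1)$, and $\omega$ meets $\partial\Omega$ exactly at the point $e_0$. Moreover,
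\begin{equation}\label{eq:Veps}
V=\pi\eps-\tfrac32\pi\eps^2+O(\eps^3),\qquad\lambda=1+O(\eps).
\end{equation}
\end{thm}

\begin{proof}
First, we prove that $\eps=m+O(m^2)$. Put
\[
\Psi_0(r)=f(r)-1+\frac r2=\frac{r(r-1)^2}{2(1+r^2)},\qquad
D=\int_\Sigma\Big(\Psi_0+\frac z2\Big),\qquad D_1=\int_\Sigma\big(|r-1|+z\big),
\]
and $T=\int t=\pi m-V$. By Theorem~\ref{thm:gradient}, $|\Sigma|\le Cm$, and $\Psi_0\ge c\min\{|r-1|,|r-1|^2\}$ on $\Sigma$. Hence $D_1\le C(D+\sqrt{mD})$. Identities \eqref{eq:ident} give
\begin{equation}\label{eq:area}
\int_\Sigma v=2\pi m+m|\Sigma|-3T,\qquad T=\pi m^2+\frac\pi2\eps^2+O(m^3+mD_1).
\end{equation}
In particular, $|\Sigma|=2\pi m+O(m^2+D_1)$. Since $J(w)=\pi-\pi\eps^2-\frac12\int_\Sigma v+D+O(m^3)$, we obtain
\[
J(w)+V=\pi-\frac\pi2m^2-\frac{3\pi}4\eps^2+D+O(m^3+mD_1).
\]
The same computation applies to the function $\min\{m'(1-x_1),1-|x|\}$, for which $D=D_1=0$. This function has volume $V$ for some $m'=m+O(m^2)$. Hence
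\[
D+\tfrac{3\pi}4(m^2-\eps^2)\le C\big(m^3+mD+m^{3/2}D^{1/2}\big).
\]
It follows that $D=O(m^3)$, $D_1=O(m^2)$, $\eps=m+O(m^2)$, and $T=\frac32\pi m^2+O(m^3)$. On $\Sigma$ we have $-rf'(r)=\frac12+O(\Psi_0)$. Therefore
\begin{equation}\label{eq:lambdaV}
\lambda V=2\pi m^2+\tfrac12|\Sigma|+O(m^3),\qquad V=\pi m-\tfrac32\pi m^2+O(m^3),
\end{equation}
and $\lambda=1+O(m)$.

Second, we estimate $\lambda$ more precisely from below. Apply to $K$ the projective map $(x,x_3)\mapsto(x,x_3)/(1+\tau x_3)$, $\tau>0$. It fixes the base and preserves convexity. The image has resistance and volume
\[
\int_\Omega f\Big(\frac r{1+\tau v}\Big)\frac{1+\tau v}{(1+\tau w)^3}\,dx
\qquad\text{and}\qquad\int_K\frac{dx\,dx_3}{(1+\tau x_3)^4}.
\]
We differentiate at $\tau=+0$ and use Lemma~\ref{lm:volume}(b) together with $\int(v-3w)=0$:
\[
\int_\Omega\big(v(f-1-rf')+3w(1-f)-2\lambda w^2\big)\,dx\ge0 .
\]
The first two terms contribute $O(m^3)$ on $\omega$. On $\Sigma$ their sum is
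\[
-\tfrac12(r-1)+\tfrac32w+O(\Psi_0+z+m|r-1|).
\]
Next, $\int w^2=\int\ell^2+O(m^3)=\frac54\pi m^2+O(m^3)$. By \eqref{eq:ident} with $\ell=0$, we have $\int wv=2\int w^2$. Since $v=m$ on $\omega$, this gives $\int_\Sigma w=\frac32\pi m^2+O(m^3)$. Thus
\[
\int_\Sigma(r-1)\le-\tfrac12\pi m^2+O(m^3).
\]
By \eqref{eq:area}, $|\Sigma|\ge2\pi m-2\pi m^2+O(m^3)$, and \eqref{eq:lambdaV} yields
\begin{equation}\label{eq:lambdalow}
\lambda\ge1+\tfrac52m+O(m^2).
\end{equation}

Finally, suppose that $\eps<m$. For $0<\tau<m-\eps$, the function $\tilde w=\min\{w,\ell-\tau\}$ belongs to $\cC$, and $-\Delta=\int(\tau-t)_+$. The divergence theorem for the field $\min\{t,\tau\}x$ gives $\int_{0<t<\tau}(t+v-m)=2|\Delta|$. Since $r\ge3/4$ on $\Sigma$,
\[
J(\tilde w)-J(w)\le\int_{0<t<\tau}\frac r2\le\frac{|\Delta|}{1-4m/3}.
\]
Letting $\tau\to0$ in Lemma~\ref{lm:volume}(b), we find $\lambda\le1+\frac43m+O(m^2)$, contrary to \eqref{eq:lambdalow}.
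\end{proof}

\section{The side boundary}\label{sec:side}

We fix the rotation of Theorem~\ref{thm:front}. The height of the front plane over the point $e_\theta$ is
\[
a(\theta)=\eps(1-\cos\theta).
\]
We need estimates in terms of $a(\theta)$ that remain valid as $\theta\to0$. Let $k$ be the maximum of $(f(\eps)-f(r))/(r-\eps)$ over $r>\eps$, and let $R$ be the point where it is attained. The relations $k=-f'(R)$ and $dk/d\eps=(f'(\eps)+k)/(R-\eps)$ give
\begin{equation}\label{eq:Rk}
R=1-\eps+O(\eps^2),\qquad k=\tfrac12+\tfrac12\eps-\tfrac14\eps^2+O(\eps^3).
\end{equation}
Put $\Psi(r)=f(r)-f(\eps)+k(r-\eps)$. Then $\Psi(\eps)=\Psi(R)=\Psi'(R)=0$ and $\Psi''(R)=\frac12+O(\eps)$. For $r\ge3/4$, the function $\Psi$ is strictly convex and
\begin{equation}\label{eq:Psi}
\Psi(r)\ge c\min\{|r-R|,|r-R|^2\}.
\end{equation}
We write the points of $\Omega$ as $x=(1-d)e_\varphi$. Differences of angles are taken modulo $2\pi$.

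\begin{lemma}\label{lm:loc}
If $1-x\cdot e_\theta\le2\ell(x)$, then $\ell(x)\le3a(\theta)$, $d\le1-x\cdot e_\theta\le6a(\theta)$, and $\frac12a(\theta)\le a(\varphi)\le2a(\theta)$. In particular, this holds if $\ell_p(x)\le\ell(x)$ for some $p=re_\theta$ with $r\ge1/2$.
\end{lemma}

\begin{proof}
For a unit vector $e$, we have $2(1-x\cdot e)=1-|x|^2+|x-e|^2$. Hence $\ell(x)\le2\eps(1-x\cdot e_\theta)+2a(\theta)\le4\eps\ell(x)+2a(\theta)$. This gives the first two estimates, and also $|e_\varphi-e_\theta|\le C\sqrt\eps\,|e_\theta-e_0|$, which implies the third. It remains to note that $\ell_p(x)\ge r(1-x\cdot e_\theta)$.
\end{proof}

\begin{lemma}\label{lm:bounds}
At every point $x\in\Sigma\cap\Int\Omega$ where $p(x)=re_\theta$ exists, we have
\begin{equation}\label{eq:slope}
r\ge R-50a(\theta),\qquad|\theta-\varphi|\le Ca(\varphi).
\end{equation}
Moreover,
\begin{equation}\label{eq:wbounds}
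w\le Rd+Ca(\varphi)^2\ \text{ on }\Omega,\qquad w\ge\big(R-100a(\varphi)\big)d\ \text{ on }\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
First, we apply Lemma~\ref{lm:sweep} to $G=\{re_\theta:0\le r<R-50a(\theta)\}\setminus\{p_0\}$. Define a positively homogeneous function $N$ by $N(q-p_0)=f(\eps)-f(q)$ for $q$ on the outer boundary of $G$. As $\eps\to0$, its restriction to the unit circle tends to $1/2$ in $C^2$, so $N$ is convex. Put $g(p)=f(\eps)-N(p-p_0)$.

By Theorem~\ref{thm:gradient}, $|p|\ge3/4$ for $\nu$-almost all $p\in G$. Write such a point as $p=(1-\tau)p_0+\tau q$, where $0<\tau<1$ and $q=(R-50a(\theta))e_\theta$. Then $|p|\le(1-\tau)\eps+\tau|q|\le|q|-(1-\tau)/2$, and
\[
f(p)-g(p)\ge\Psi(|p|)-\tau\Psi(|q|)>\tfrac12(1-\tau)\,|\Psi'(|q|)|\ge6(1-\tau)a(\theta).
\]
Let $\ell_q$ touch $w$ at a point $x$. By convexity of $\tilde v$ and Lemma~\ref{lm:loc},
\[
\tilde v(p)-v(p)\le(1-\tau)v(p_0)+\tau v(q)-w(x)-p\cdot x=(1-\tau)t(x)\le3(1-\tau)a(\theta).
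\]
So \eqref{eq:sweep} gives $\nu(G)=0$. The gradient of $w$ is continuous on the set where it exists, and the first inequality in \eqref{eq:slope} follows. Since $w(x)=\ell_{p(x)}(x)\ge rd$, so does the second inequality in \eqref{eq:wbounds}.

Second, we prove that $z(Re_\theta)\le Ca(\theta)^2$. This gives the first inequality in \eqref{eq:wbounds}. Fix $\delta>0$, and let $\theta_0$ maximize $z(Re_\theta)/(a(\theta)+\delta)^2$. Put $e=e_{\theta_0}$, $a=a(\theta_0)$, and $h=z(Re)$. It suffices to show that $h\le Ca^2$. We have $h\le3a$ by Lemma~\ref{lm:loc}, and we may assume that $h>a^2$.

Let $\psi=w-R(1-x\cdot e)$ and $S=\{\psi>0\}$. Lemma~\ref{lm:volume}(a) for $\tilde w=w-\psi_+$ gives $\int_S(f(r)-f(R))\le0$. Since $\int_S(R-p\cdot e)=\int_S\partial_e\psi=0$, we obtain
\begin{equation}\label{eq:cut}
\int_{S\cap\Sigma}\Psi(r)\le k\int_S(r-p\cdot e).
\end{equation}
On $S\cap\omega$ we have $r-p\cdot e=a$. For $x\in S$, Lemma~\ref{lm:loc} gives $a(\varphi)\le2a$. By the choice of $\theta_0$, it follows that $R(1-x\cdot e)<w(x)\le Rd+4h$, and so $|\varphi-\theta_0|^2\le Ch$. If, in addition, $x\in\Sigma$ and $p(x)=re_\theta$, then $r\ge R-200a$ and $r(1-x\cdot e_\theta)\le Rd+4h$. So $|\theta-\varphi|^2\le Ch$ as well. Thus $r-p\cdot e\le Chr$ on $S\cap\Sigma$.

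Put $I=\int_S(r-R)_+$. On each chord of $S$ parallel to $e$, the function $\psi$ rises from zero to its maximum and then returns to zero. The integral of these maxima over all chords is $\int_S(p\cdot e-R)_+\le I$. Since $\partial_e\psi\ge1/2$ on $\omega$, we get $|S\cap\omega|\le2I$. The chords are not longer than $6a$, and $\int_S\psi\ge h|S|/3$ by concavity. Hence $h|S|\le18aI$. Therefore the right-hand side of \eqref{eq:cut} is at most $CaI$. By \eqref{eq:Psi}, the left-hand side is at least $c(\sigma I-\sigma^2|S|)$ for every $\sigma\in(0,1]$. Taking $\sigma=h/(36a)$, we find $h\le Ca^2$.

Finally, $r(1-x\cdot e_\theta)\le w(x)\le Rd+Ca(\varphi)^2$ and $r\ge R-100a(\varphi)$ give the second inequality in \eqref{eq:slope}.
\end{proof}

We conclude with an exact formula for the resistance. Let $\mu\in\R$ and $\beta=(3k-\mu)/(R-\eps)$. Add to $J+\mu V$ the identities \eqref{eq:ident} with the factors $k$ and $-\beta$. We obtain
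\begin{equation}\label{eq:exact}
\begin{gathered}
J(w)+\mu V(w)=\pi f(\eps)+\pi(\mu-2k)\eps+\tfrac32\pi\beta\eps^2+\int_\Omega\Phi\,dx,\\
\Phi=\Psi(r)-\beta t(r-R)+(k-\beta t)z-2\beta t^2 .
\end{gathered}
\end{equation}
This formula holds for every function in $\cC$ that does not exceed $\ell$ and vanishes on $\partial\Omega$. Unless stated otherwise, we take $\mu=\lambda$, so that $\beta=\frac12+O(\eps)$. Note that $\Phi=0$ almost everywhere on $\omega$, and by \eqref{eq:Psi},
\begin{equation}\label{eq:Philow}
\Phi\ge\tfrac12\Psi(r)-Ct^2\ge-Ct^2\quad\text{on }\Sigma .
\end{equation}

\section{The problem in a strip}\label{sec:strip}

In \S\ref{sec:limit} we will magnify the side part near a point of the circle. Here we solve the problem that appears in the limit. For a function $W(y,s)$ on $\R\times(0,1)$ and a bounded interval $I$, put
\[
Z=W-sW_s-\tfrac12W_y^2,\qquad E(W)=(W_s-1+s)^2+2Z,\qquad\cE(W;I)=\int_I\int_0^1E(W)\,ds\,dy .
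\]

\begin{defn}
The class $\cW$ consists of the bounded functions $W$ such that $W-y^2/2$ is concave, $W/s$ is bounded below, $Z\ge0$ almost everywhere, $W(y,+0)=0$ for almost all $y$, and $\cE(W;I)<\infty$ for all $I$.
\end{defn}

Let us introduce the constants
\[
L=\frac{9-\sqrt{33}}4=0.8138\ldots,\qquad q_0=1-\frac{3L}4,\qquad E_*=\frac{11(3L-2)}{96}=0.0505\ldots
\]
We will use the relation $2L^2-9L+6=0$ without further mention. Let $Y\subset\R$ be a closed discrete set such that $\rho(y)=\dist(y,Y)\le1$ for all $y$. Put
\begin{equation}\label{eq:WY}
W_Y(y,s)=\min_{y'}\Big(s\big(q_0+\rho(y')\big)+\frac{(y-y')^2}2\Big)=q_0s+
\begin{cases}\rho(y)^2/2,&\rho(y)\le s,\\ s\rho(y)-s^2/2,&\rho(y)\ge s,\end{cases}
\end{equation}
and $W_*=W_{2L\Z}$. The graph of $W_*-y^2/2$ consists of plane faces and ruled pieces, with ridges over the lines $y\in L+2L\Z$. If $I$ is an interval of length $2l$ between neighbouring points of $Y$, then direct integration gives
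\begin{equation}\label{eq:period}
\frac{\cE(W_Y;I)}{|I|}=\frac{9L^2}{16}-\frac{3L}4+\frac13-\frac{Ll^2}4+\frac{l^3}6=E_*+O\big((l-L)^2\big).
\end{equation}

\begin{thm}\label{thm:strip}
For $W\in\cW$, put $u=W/s-1+s/2$. There is a function $H(s,u,\xi)$, continuous in $(u,\xi)$ and odd in $\xi$, with the following properties. The function $\cH(y)=\int_0^1H(s,u,u_y)\,ds$, where $u_y$ is the right derivative, has an integrand bounded in terms of $\sup|W|$. The formula
\[
\cD(I)=\cE(W;I)-E_*|I|-\cH(y_+)+\cH(y_-),\qquad I=(y_-,y_+],
\]
defines a non-negative measure on $\R$. If $\cD=0$, then $W(y,s)=W_*(y-y_0,s)$ for some $y_0$.
\end{thm}

\begin{proof}
Put $\xi=u_y$, $n=(1-\xi^2)/2$, and $\zeta=n-u_s$. Then $Z=s^2\zeta$, so $\zeta\ge0$. Also $u_{yy}\le1/s$ and $W_s-1+s=(su)_s$. For almost all $y$, we have $su^2\le\int_0^s((su)_s)^2\,ds\to0$ as $s\to0$. Integration by parts gives
\begin{equation}\label{eq:Eu}
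\cE(W;I)=\int_Iu(y,1)^2\,dy+\int_I\int_0^1s^2(u_s^2+2\zeta)\,ds\,dy .
\end{equation}
We will construct functions $F(s,u)$, $H(s,u,\xi)$, and $E_0(s)$ such that $H$ is non-decreasing in $\xi$ and
\[
\Theta:=s^2(u_s^2+2\zeta)+F_s+F_uu_s-E_0(s)-\xi H_u-H_\xi/s\ge0 .
\]
Let $\Theta_0$ be the same expression with $u_s=n$ and $\zeta=0$. Then
\begin{equation}\label{eq:zeta}
\Theta=\Theta_0+s^2\zeta^2+\zeta\big(s^2(1+\xi^2)-F_u\big).
\end{equation}
Put $u_0=-3L/4=-1/2-L^2/6$.

\medskip
\textit{The range $0<s<L$.} Let $j=(u_0+s-u)/s$. The set $\{j=0\}$ has measure zero, since almost everywhere on it $u_s=1>n$. Put $E_0=0$, $F=s^3(\frac38j_+^2-\frac14j_+)$, and $H=s^3g(j,\xi)$, where $g$ is defined as follows. For $j\notin(0,3)$, we put $g=0$. For $0<j<3$, let
\[
g^0(j,\xi)=\tfrac18\,\xi j(3-j-\xi^2),\qquad\xi_m=\sqrt{1-j/3}.
\]
We put $g=g^0$ for $|\xi|\le\xi_m$ and $g=g^0(j,\pm\xi_m)$ for $\pm\xi\ge\xi_m$. The function $g$ is bounded, Lipschitz, and non-decreasing in $\xi$. Since $g^0_\xi(j,\pm\xi_m)=0$, it is of class $C^1$ for $j\ne0$.

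For $j<0$ we have $\Theta_0=s^2n^2$. For $j>0$ we have $\Theta_0/s^2=M-g_\xi+\xi g_j$, where
\[
M=n^2+\tfrac14(1-3j)n+\tfrac38j^2+\tfrac14(j-1)=\tfrac12(n-j)^2+g^0_\xi-\xi g^0_j .
\]
So $\Theta_0/s^2=\frac12(n-j)^2$ if $0<j<3$ and $|\xi|\le\xi_m$.

Let $0<j<3$ and $|\xi|>\xi_m$. By symmetry, assume that $\xi>\xi_m$, and put $\sigma=(\xi^2-\xi_m^2)/2$. The function $g^0_j=\xi(3-2j-\xi^2)/8$ decreases for $\xi\ge\xi_m$, so $g_j=g^0_j(j,\xi_m)\ge g^0_j(j,\xi)$. Further, $g^0_\xi=-\frac34j\sigma$ and $(n-j)^2=(\frac56j+\sigma)^2\ge\frac{10}3j\sigma$. Hence $\Theta_0/s^2\ge\frac14(n-j)^2$.

For $j\ge3$, the inequality $n\le1/2$ gives $M\ge n^2+j^2/4$. Since $F_u\le s^2/4$, we obtain from \eqref{eq:zeta} in all cases
\begin{equation}\label{eq:Theta1}
\Theta\ge s^2\big(\tfrac18(n-j_+)^2+\tfrac34\zeta\big).
\end{equation}

\medskip
\textit{The range $L<s<1$.} Put
\[
\alpha(s)=\frac94-\frac{5s}4-\frac{15s(1-s)}{4L^2},\qquad b=(s\alpha)',\qquad P=1+b-2\alpha=\frac{15s^2}{4L^2}-\frac54\ge\frac52 .
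\]
The function $\alpha$ increases from $\alpha(L)=3/8$ to $\alpha(1)=1$. Since $b-\alpha=P-1+\alpha$, we have $\frac32\le b-\alpha\le P$ and $\kappa:=5(b-\alpha)/(3P)\ge1$. Let
\[
h=u-u_0-\frac s2(1+\xi^2),\qquad\eta=\frac{\xi^2}2-\frac{L^2}{6s^2},\qquad\chi=\frac{L^2-s^2\xi^2}{2s}-\kappa h,
\]
and define
\[
F=s\alpha\Big(u-u_0-\frac s2-\frac{L^2}{6s}\Big)^2,\qquad H=\frac{sP}5\,\xi\chi_+^2,\qquad E_0=\frac{s^2}4-\frac{L^2}{12}.
\]
We have $\chi_\xi=(\kappa-1)s\xi$, so $H_\xi\ge\frac{sP}5\chi_+^2$. The operator $\xi\partial_u+s^{-1}\partial_\xi$ takes $h$ to $0$ and $\chi$ to $-\xi$. Hence $\xi H_u+H_\xi/s=\frac P5(\chi_+^2-2s\xi^2\chi_+)$. With $\bar n=\frac12-L^2/(6s^2)$, we have $n=\bar n-\eta$ and
\begin{align*}
s^2n^2+F_s+F_un&=s^2(\bar n^2-2\bar n\eta+P\eta^2)+2s(b-\alpha)h\eta+bh^2\\
&=E_0+\frac P5(\chi^2-2s\xi^2\chi)+\Big(b-\frac{5(b-\alpha)^2}{9P}\Big)h^2 .
\end{align*}
The last coefficient is at least $\alpha+\frac49(b-\alpha)\ge\alpha^2+\frac23$. Since $F_u\le2s\alpha h+s^2\xi^2$, formula \eqref{eq:zeta} gives $\Theta-\Theta_0\ge s^2\zeta-\alpha^2h^2$. Thus
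\begin{equation}\label{eq:Theta2}
\Theta\ge\tfrac23h^2+\tfrac12\min\{\chi,0\}^2+s^2\zeta .
\end{equation}

\medskip
\textit{Integration.} The function $H(s,u,u_y)$ is bounded, because $g$ is bounded and a bounded function with $W_{yy}\le1$ has a bounded derivative $W_y$. For almost all $s$, the distribution
\[
m_s=\xi H_u+H_\xi/s-\frac d{dy}H(s,u,u_y)
\]
is a non-negative measure in $y$. For smooth $u$, this follows from $H_\xi\ge0$ and $u_{yy}\le1/s$. The general case follows by mollification in $y$.

Since $u$ is bounded below, $F(s,u)\to0$ as $s\to0$. Further, $F(1,u)=u^2$, and the jump $[F]=F(L+0,u)-F(L-0,u)$ is at least $L^3/24$. Finally, $L^3/24+\int_L^1E_0\,ds=E_*$. Therefore \eqref{eq:Eu} gives
\[
\cD(I)=\int_I\int_0^1\Theta\,ds\,dy+\int_0^1m_s(I)\,ds+\int_I\Big([F]-\frac{L^3}{24}\Big)dy\ge0 .
\]

\medskip
\textit{The case $\cD=0$.} Here $\zeta=0$ almost everywhere. By \eqref{eq:Theta2}, for almost all $s\in(L,1)$ we have $h=0$, $\chi\ge0$, and $m_s=0$. So $u=u_0+s/2+\rho^2/(2s)$, where the function $\rho=s|\xi|\le L$ is continuous in $y$.

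The function $H=\frac{P}{20s}\xi(L^2-\rho^2)^2$ has no jumps in $y$. Hence $\xi$ keeps its sign on each component of $\{0<\rho<L\}$, where $\rho_y=\operatorname{sgn}\xi$. Each such component has length $L$. The set $\{\rho=L\}$ is null, since $u_y=0$ almost everywhere on it. The set $\{\rho=0\}$ is null, since $m_s$ has the positive density $H_\xi/s$ on it. Thus $\rho=\dist(y,y_0+2L\Z)$. The equation $u_s=n$ means that $\rho$ does not depend on $s$. So $W=W_*(y-y_0,s)$ for $s\ge L$.

For $s<L$, inequality \eqref{eq:Theta1} gives the ordinary differential equation $u_s=(u_0+s-u)_+/s$. The function corresponding to $W_*(y-y_0,s)$ satisfies the same equation and has the same value at $s=L$. Hence the two functions coincide.
\end{proof}

\section{Passage to the limit}\label{sec:limit}

For $0<\theta<2\pi$ and $a=a(\theta)$, put
\[
W_\theta(y,s)=\frac{w(x)-R(1-|x|)}{a^2},\qquad x=(1-as)e_\theta+ay\,e_{\theta+\pi/2}.
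\]
This function measures the deviation of the side boundary from the cone of slope $R$ near the point $e_\theta$.

\begin{thm}\label{thm:shape}
For every $\delta\in(0,1/2)$ there exists $V_\delta>0$ with the following property. If $V<V_\delta$, $w$ is any solution of \eqref{problem} rotated as in Theorem~\ref{thm:front}, and $0<\theta<2\pi$, then for some $y_0$
\[
|W_\theta(y,s)-W_*(y-y_0,s)|<\delta\qquad\text{for }|y|\le1/\delta,\quad\delta\le s\le1-\delta .
\]
\end{thm}

It is essential that $V_\delta$ does not depend on $\theta$. The same argument gives the value of the problem.

\begin{thm}\label{thm:value}
As $V\to0$, the minimum in \eqref{problem} equals
\[
\pi-V-\frac{5}{4\pi}V^2-\Big(\frac{19}{12}-\frac54E_*\Big)\frac{V^3}{\pi^2}+o(V^3),\qquad E_*=\frac{11(19-3\sqrt{33})}{384}.
\]
\end{thm}

Consider any sequence of optimal solutions with $V\to0$ and any sequence of angles $\theta\in(0,2\pi)$. We omit the index. For bounded $(y,s)$,
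\[
d=as-\tfrac12a^2y^2+O(a^3),\qquad\varphi=\theta+ay+O(a^2),\qquad\ell(x)/a\to1,\qquad a(\varphi)/a\to1 .
\]
By \eqref{eq:wbounds}, a point with $0<s<1$ eventually lies in $\Sigma$, and a point with $s>1$ eventually lies in $\omega$. The functions $U=(w-Ras)/a^2$ are concave. So, along a subsequence, $W_\theta\to W$ locally uniformly in the strip. Here $W-y^2/2=\lim U$ is concave and $-100s\le W\le C$. The gradients converge almost everywhere. The components of $p$ are $R+aU_s$ and $-aU_y$, and therefore
\[
(r-R)/a\to W_s,\qquad t/a\to1-s,\qquad z/a^2\to Z
\]
almost everywhere in the strip. In particular, $Z\ge0$ and
\begin{equation}\label{eq:Philim}
4\Phi/a^2\to E(W)-5(1-s)^2 .
\end{equation}

For a bounded interval $I$, let $I^b$ be its closed $b$-neighbourhood, and let $S(I)$ be the sector $\{x\in\Omega:\varphi\in\theta+aI\}$. Put
\[
\cE_\theta(I)=\frac4{a^4}\int_{S(I)}\Phi\,dx+\frac53|I| .
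\]

\begin{lemma}\label{lm:compare}
There is an absolute constant $B$ such that, for every $I$ and every $Y$ as in \eqref{eq:WY},
\begin{equation}\label{eq:compare}
\cE(W;I)\le\liminf\cE_\theta(I)\le\limsup\cE_\theta(I)\le\cE(W_Y;I)+\int_{I^{3B}\setminus I}\int_0^1\min\big\{C,E(\tilde W)-E(W)\big\}\,ds\,dy,
\end{equation}
where $\tilde W-y^2/2$ is concave and $\min\{W,W_Y\}\le\tilde W\le\max\{W,W_Y\}$. Moreover, $W\in\cW$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:Philow}, \eqref{eq:Philim}, and Fatou's lemma. To prove the last one, we remove the supporting planes whose directions lie near $I$ and insert new planes tangent to the base circle. Put
\begin{gather*}
\Gamma=\{p_0\}\cup\{re_{\theta'}:r\ge R-50a(\theta'),\ \theta'\notin\theta+a\Int I^B\},\qquad w'=\inf_{p\in\Gamma}\ell_p,\\
Q(x)=\min_{y'\in I^{2B}}\big(R+a(q_0+\rho(y'))\big)(1-x\cdot e_{\theta+ay'}),\qquad\tilde w=\min\{w',Q\}.
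\end{gather*}
Then $w\le w'\le\ell$ and $Q\ge Rd$ on $\Omega$, while $Q\le(R+2a)d$ on $S(I^{2B})$. We claim that the following holds for a sufficiently large $B$ and all sufficiently late terms of the sequence.

(i) \textit{We have $w'=w$ outside $S(I^{2B-1})$, and $\tilde w=w$ outside $S(I^{3B})\cap\{d\le2a\}$.} Indeed, by \eqref{eq:slope}, $p(x)\in\Gamma$ almost everywhere outside $S(I^{2B-1})$. Next, if $Q(x)<w(x)$, then $R(1-x\cdot e_{\theta'})<w(x)$ for some $\theta'\in\theta+aI^{2B}$. Lemma~\ref{lm:loc} and \eqref{eq:wbounds} then give $|\varphi-\theta'|\le Ca$. Finally, $w=\ell\le Q$ on $S(I^{3B})\cap\{d\ge2a\}$. Note that (i) implies $\tilde w=0$ on $\partial\Omega$.

(ii) \textit{We have $\tilde w=\min\{\ell,Q\}$ on $S(I)$.} Let $x\in S(I)$, $d\le2a$, and $p=re_{\theta'}\in\Gamma\setminus\{p_0\}$. The angle $\gamma=|\theta'-\varphi|$ lies in $[Ba,\pi]$, and $a(\theta')\le2a(\varphi)+\eps\gamma^2$. Hence
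\[
\ell_p(x)\ge\big(R-50a(\theta')\big)\big(d+|x|(1-\cos\gamma)\big)\ge Rd-Ca^2+\gamma^2/20\ge Q(x).
\]

(iii) \textit{We have $|\tilde w-w|\le Ca^2$, and $|\tilde\Phi|\le Ca^2$ almost everywhere on $\{\tilde w\ne w\}$.} By \eqref{eq:wbounds}, both functions are within $Ca^2$ of $\min\{\ell,Rd\}$ on this set. Where $\tilde w=\ell$, we have $\tilde\Phi=0$. Where $\tilde w=Q$, we have $\tilde z=0$ and $|\tilde r-R|\le2a$. At the remaining points, $w<\tilde w=w'<\ell$, so $x\in S(I^{2B})$ and $\tilde p\in\Gamma\setminus\{p_0\}$. Then $\tilde r\ge R-Ca$ by Lemma~\ref{lm:loc}, and $\tilde z+\tilde rd\le\tilde w\le(R+2a)d$. Hence $|\tilde r-R|\le Ca$ and $\tilde z\le Ca^2$, which proves (iii).

Now we use Lemma~\ref{lm:volume}(b). By (i) and (iii), $\Delta=O(a^4)$ and $\Lambda(\tilde w)-\Lambda(w)=O(a^2)$, with constants depending on $I$. The error term is $O(a^6/V)=o(a^4)$. By \eqref{eq:exact},
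\[
\int_{S(I)}\Phi\le\int_{S(I)}\tilde\Phi+\int_{S(I^{3B})\setminus S(I)}(\tilde\Phi-\Phi)+o(a^4).
\]
Pass to a subsequence that realizes the upper limit in \eqref{eq:compare} and along which the rescaled functions $\tilde w$ converge to some $\tilde W$. The rescaled functions $Q$ tend to the minimum in \eqref{eq:WY} taken over $y'\in I^{2B}$. This minimum is at least $W_Y$, and it equals $W_Y$ for $y\in I^{2B-1}$. Together with (i), this gives the stated bounds for $\tilde W$. To the first integral on the right we apply (ii) and dominated convergence. To the second we apply Fatou's lemma, since $\tilde\Phi-\Phi\le Ca^2$ by (iii) and \eqref{eq:Philow}. This proves \eqref{eq:compare}.

It remains to check that $W(y,+0)=0$. By \eqref{eq:compare} and \eqref{eq:Philow}, $\int_{S(I)}\Psi(r)=O(a^4)$. By \eqref{eq:Psi}, the integral of $(r-R)_+$ over $S(I)\cap\{d\le as\}$ is $O(a^4+\sqrt s\,a^3)$. Integration along the radii gives $\int_IW(y,s)\,dy\le O(\sqrt s)$. Since $W\ge-100s$, the claim follows.
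\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
It suffices to show that every limit $W$ is a translate of $W_*$. Lemma~\ref{lm:compare} with $Y=2L\Z$ gives $\cE(W;I)\le E_*|I|+C$ for all $I$. Hence the measure $\cD$ of Theorem~\ref{thm:strip} is finite.

Consider a locally uniform limit of the translates $W(y+y_i,s)$, where $|y_i|\to\infty$. It belongs to $\cW$: the boundary condition is preserved because $W_s$ is uniformly bounded in $L^2$ on rectangles of unit length. By Fatou's lemma and the convergence of $\cH$ almost everywhere, its measure $\cD$ is zero. So this limit is a translate of $W_*$. Consequently, there are $y_i^\pm\to\pm\infty$ such that $W(y+y_i^\pm,s)\to W_*$. Since $\partial_yW_*(0,s)=0$ and $H$ is odd in $\xi$, we have $\cH(y_i^\pm)\to0$.

Let $I=(y_i^-,y_i^+]$. Choose $Y$ so that it divides $I$ into equal intervals of length $2L+O(1/|I|)$ and continues on both sides with step $2L$. By \eqref{eq:period}, $\cE(W_Y;I)=E_*|I|+O(1/|I|)$. On the two components of $I^{3B}\setminus I$, the translates of $W$ and $\tilde W$ tend to $W_*$ as $i\to\infty$, and their gradients converge almost everywhere. So the upper limit of the last integral in \eqref{eq:compare} is non-positive. Therefore $\cD(I)\to0$, that is, $\cD=0$. It remains to apply Theorem~\ref{thm:strip}.
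\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Fix $n>0$. By Lemma~\ref{lm:compare} and Theorem~\ref{thm:shape}, $|\cE_\theta([0,n])-nE_*|\le C$ for all $\theta$ if $V$ is small enough. An orbit of the homeomorphism $\theta\mapsto\theta+na(\theta)$ divides $(0,2\pi)$ into intervals $[\theta,\theta+na(\theta)]$. We sum over these intervals and let first $V\to0$ and then $n\to\infty$:
\[
\int_\Omega\Phi\,dx=\frac14\Big(E_*-\frac53+o(1)\Big)\int_0^{2\pi}a(\theta)^3\,d\theta=\frac{5\pi}4\Big(E_*-\frac53\Big)\eps^3+o(\eps^3).
\]
Replacing $\mu=\lambda$ by $\mu=1$ changes this integral by $O(\eps)\int_\Sigma t(|r-R|+z+t)=O(\eps^4)$, since $D_1=O(\eps^2)$. For $\mu=1$ we have $\beta=\frac12+\frac52\eps+O(\eps^2)$. So \eqref{eq:Rk} and \eqref{eq:exact} give
\[
J(w)+V=\pi-\frac{5\pi}4\eps^2+\pi\Big(\frac{13}6+\frac54E_*\Big)\eps^3+o(\eps^3).
\]
It remains to express $\eps$ from \eqref{eq:Veps}.
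\end{proof}

\section{Maxwell's strata}\label{sec:maxwell}

By the \emph{singular set} of $K$ we mean the set of points $(x,w(x))$, $x\in\Int\Omega$, such that $w$ is not differentiable at $x$. A \emph{compact analytic arc} is the image of a closed interval under a map that is real-analytic in a neighbourhood of this interval.

\begin{thm}\label{thm:chatter}
There exists $V_0>0$ such that, for $0<V<V_0$, every optimal body $K$ in problem \eqref{problem}, rotated as in Theorem~\ref{thm:front}, has the following properties.
\begin{enumerate}
\item[(a)] The closed analytic curve
\[
\gamma(\theta)=\Big(\big(1-\tfrac12a(\theta)\big)e_\theta,\ \tfrac12Ra(\theta)+\tfrac13a(\theta)^2\Big)
\]
has points both inside and outside $K$ on every interval $[\theta,\theta+2a(\theta)]$, $0<\theta<2\pi$. Thus it enters and leaves $K$ infinitely many times as $\theta\to0$.
\item[(b)] The body $K$ is not subanalytic. In particular, it is not the convex hull of finitely many compact analytic arcs.
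\item[(c)] The singular set of $K$ is not contained in a finite union of compact analytic arcs lying on $\partial K$.
\end{enumerate}
\end{thm}

For (c) we need the analogue of result 3 from \S2. Its proof uses Plakhov's method of nose stretching \cite{PlakhovNose}. With the volume constraint, the first variation is enough.

\begin{lemma}\label{lm:nose}
Every exposed point of $K$ that lies over $\Int\Omega$ belongs to the closure of the singular set.
\end{lemma}

\begin{proof}
Suppose that $(x_0,w(x_0))$ is exposed and $w$ is differentiable in an open disc about $x_0$ contained in $\Int\Omega$. For $p$ near $p(x_0)$, the plane $\ell_p$ touches the graph only over this disc. So $v$ is strictly convex and $z>0$ near $p(x_0)$.

Let $A=(x_0,w(x_0)+\delta)$, and let $w_1$ and $v_1$ correspond to the body $K_1=\conv(K\cup\{A\})$. As $\delta\to+0$, the support of $\psi=v_1-v$ shrinks to $p(x_0)$. Fix a small $\delta$ and put
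\[
w_\tau(x)=\inf_p\big(v(p)+\tau\psi(p)-p\cdot x\big).
\]
Then $w_\tau\in\cC$ for $\tau\in[0,1]$, and also for small $\tau<0$, since $z>0$ on the support of $\psi$. The conjugate function $v_\tau$ is the convex envelope of $v+\tau\psi$. By strict convexity, $v$ exceeds any of its supporting affine functions by a fixed amount at those points of the support of $\psi$ that are at a fixed distance from the point of contact. Hence $(v_\tau-v)/\tau\to\psi$ uniformly as $\tau\to0$, and the supports stay bounded. The Hessian measure is quadratic in $v$, so approximation and integration by parts give
\[
J(w_\tau)-J(w)=\frac12\int(v_\tau-v)\,\cof f'':d\big(v''+v''_\tau\big).
\]
Here $f''$ is the Hessian matrix of $f(p)$, and the measures $v_\tau''$ converge weakly to $v''$. So $J(w_\tau)$ has a two-sided derivative $J'$ at $\tau=0$. The volume has the two-sided derivative $V'=\int\psi\,d\nu$. By Lemma~\ref{lm:volume}(b), $J'+\lambda V'=0$.

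For $\tau\in[0,1]$, the body of $w_\tau$ is $K_\tau=\conv\big(K\cup((1-\tau)K+\tau A)\big)$. The set $K_1\setminus K_\tau$ is the image of $K_1\setminus K$ under the homothety with centre $A$ and ratio $1-\tau$. Hence $J'=2(J(w_1)-J(w))$ and $V'=3\Delta$, where $\Delta=V(w_1)-V>0$. Thus $J(w)-J(w_1)=\frac32\lambda\Delta$. As $\delta\to0$, this contradicts Lemma~\ref{lm:volume}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chatter}]
The point $\gamma(\theta)$ lies inside or outside $K$ according to whether $W_\theta(0,\frac12)$ is greater or less than $\frac13$. For $\theta'=\theta+ya(\theta)$ with $0\le y\le2$, we have
\[
W_{\theta'}(0,\tfrac12)=\big(1+O(\eps)\big)\,W_\theta\big(y+O(\eps),\tfrac12+O(\eps)\big).
\]
The function $W_*(\,\cdot\,,\frac12)$ has period $2L<2$, minimum $q_0/2<0.2$, and maximum $q_0/2+L/2-1/8>0.47$. So (a) follows from Theorem~\ref{thm:shape} with $\delta=1/20$.

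The preimage of a subanalytic set under an analytic map of a closed interval has finitely many components \cite{BM}. So $K$ is not subanalytic. By Carath\'eodory's theorem, the convex hull of a compact subanalytic set is a polynomial image of a compact subanalytic set, and hence it is subanalytic. This proves (b).

By Straszewicz's theorem \cite{Schneider} and Lemma~\ref{lm:nose}, $K$ is the closed convex hull of the base circle and the singular set. Therefore (c) follows from (b).
\end{proof}

\begin{remark}
The ridge points of $W_*-y^2/2$ with $s<L$ are exposed, so they are limits of exposed points of the rescaled bodies. By Lemma~\ref{lm:nose}, they are also limits of singular points. Thus the ribs in Theorem~\ref{thm:shape} carry true singularities. Near the point $e_\theta$ the ribs follow one another at the distance $2La(\theta)$, up to a relative error that tends to zero with $V$. So the $j$-th rib lies at a distance of order $1/(Vj)$ from the point of contact. The accumulation is algebraic, whereas the switching times in Fuller's problem accumulate geometrically \cite{ZB}.
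\end{remark}

\end{document}
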